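\documentclass[11pt,a4paper,leqno]{amsart}
\usepackage{amssymb}

\newcommand{\ud}{\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lmm}{Lemma}

\begin{document}

\title[H\"older Continuity of Fredholm Kernels]{Critical H\"older Continuity of Fredholm Kernels of Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let the increments of a Gaussian process have standard deviation at most $c|t-s|^H$, $0<H<1$. We ask whether its Fredholm kernel can be chosen H\"older continuous in time of order exactly $H$, with a square integrable constant. This is so if the covariances of the normalized dyadic second differences are uniformly square summable, and the exponent $2$ cannot be increased. If, instead, separated increments obey the covariance bound of fractional Brownian motion, there is a transition at $H=3/4$. Below it such a kernel always exists. At it the worst-case loss in the modulus is $\sqrt{\log\log(1/h)}$, and above it the worst-case loss is $\sqrt{\log(1/h)}$.
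\end{abstract}

\keywords{Gaussian processes, H\"older continuity, Fredholm representation, Gram matrices of bounded functions.}
\subjclass[2020]{60G15, 60G17, 46B09}

\maketitle

\section{Introduction}

Throughout, $X$ is a centered Gaussian process on $[0,1]$ and $0<H<1$. We put $d_X(t,s)=\|X_t-X_s\|_{L^2}$, and $X(A)=X_t-X_s$ for an interval $A=[s,t]$. A \emph{kernel} of $X$ is a measurable function $K$ on $[0,1]^2$ such that
$$
\int_0^1K(t,u)K(s,u)\,\ud u=\E[X_tX_s]\quad\mbox{for all }s,t.
$$
Thus $X$ has the law of the Fredholm process $\int_0^1K(t,u)\,\ud W_u$; see \cite{SV}. A process has many kernels, and we look for the one that is most regular in $t$. We first recall what is known.

Azmoodeh, Sottinen, Viitasaari and Yazigi \cite{ASVY} proved a converse of the Kolmogorov--\v{C}entsov criterion: \emph{$X$ is H\"older continuous of all orders below $H$ if and only if $d_X(t,s)\le c_\epsilon|t-s|^{H-\epsilon}$ for all $\epsilon>0$, and then its H\"older constants have all moments.} This was extended to hypercontractive processes in \cite{NV}. By \cite[Proposition 1]{ASVY} it is sufficient that
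\begin{equation}\label{eq:eps}
|K(t,u)-K(s,u)|\le f_\epsilon(u)|t-s|^{H-\epsilon},\qquad f_\epsilon\in L^2([0,1]),
\end{equation}
for all $\epsilon>0$. If the kernel may be chosen, this is also necessary: realize $X$ on the probability space $[0,1]$ and take $K(t,u)=X_t(u)$.

For the paths the $\epsilon$ cannot be removed, as L\'evy's modulus of continuity shows. Our question is whether it can be removed for the kernel. That is, does
\begin{equation}\label{eq:K}
d_X(t,s)\le c|t-s|^H
\end{equation}
imply that some kernel satisfies \eqref{eq:eps} with $\epsilon=0$? We call such a kernel \emph{critical}. Clearly \eqref{eq:K} is necessary.

If $U$ is uniform, then $K(t,U)$ times an independent random sign is a centered process with the covariance of $X$. Conversely, each continuous process with this covariance gives a kernel, as above. So a critical kernel exists if and only if some process with the covariance of $X$ is $H$-H\"older with a square integrable constant. We are therefore asking whether the $\epsilon$ is forced by the Gaussian law or already by the covariance. (Integrability is essential. If $X=\sum_{n\ge1}g_n\phi_n$ with independent standard normal $g_n$, the process that equals $\pm2^{n/2}\phi_n$ with probability $2^{-n}$ has the same covariance, and it is $H$-H\"older under \eqref{eq:K}.)

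By Ciesielski's theorem \cite{Ci}, \emph{a continuous function is $H$-H\"older if and only if its normalized Schauder coefficients are bounded.} For Brownian motion one thus obtains a critical kernel by replacing the coefficients with random signs. Bayraktar, Das and Kim \cite{BDK} used non-Gaussian coefficients to imitate Brownian and fractional Brownian motions.

In general one needs bounded functions with a prescribed Gram matrix. The basic result here is due to Kashin and Szarek \cite{KS}; see also \cite{AMMN}: \emph{the Gram matrix of $n$ unit vectors is that of $n$ functions on $[0,1]$ bounded by $C\sqrt{\log (2n)}$, and this order is optimal.} For kernels this only reproduces L\'evy's modulus. Theorem \ref{thm:gram} below replaces $n$ by a sum of squared inner products, and this is what lets us go further.

\section{Main Theorems}

Let $\D_j$ be the set of dyadic intervals of length $2^{-j}$. Sums over $I$ or $J$ run over dyadic intervals, and $I^-,I^+$ are the left and right halves of $I$. The normalized Schauder coefficients of $X$ are
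$$
\xi_I=\tfrac12|I|^{-H}\big(X(I^-)-X(I^+)\big).
$$
Our upper bounds are uniform in $u$. The lower bounds hold even for the quadratic mean
$$
\omega_j(K)=\Big(\int_0^1\max_{[s,t]\in\D_j}|K(t,u)-K(s,u)|^2\,\ud u\Big)^{1/2},
$$
which is $O(2^{-jH})$ for a critical kernel. Constants $C$ may change from line to line and depend only on the parameters in the hypotheses.

\begin{thm}\label{thm:main}
Let $N_0=1$ and $N_j\le N_{j+1}\le2N_j$ for all $j$.
\begin{enumerate}
\item[(i)] If $X$ satisfies \eqref{eq:K} and
\begin{equation}\label{eq:sq}
\sum_{|J|\ge|I|}\E[\xi_I\xi_J]^2\le cN_j\quad\mbox{for all }j\ge 0,\ I\in\D_j,
\end{equation}
then $X$ has a kernel such that, for all $u$, $j$ and $|t-s|\le2^{-j}$,
$$
|K(t,u)-K(s,u)|\le C2^{-jH}\sqrt{\log(2N_j)}.
$$
In particular, $X$ has a critical kernel if the sums in \eqref{eq:sq} are bounded.
\item[(ii)] There is an $X$ satisfying \eqref{eq:K} and \eqref{eq:sq}, for some $c$, all of whose kernels have $\omega_j(K)\ge C^{-1}2^{-jH}\sqrt{\log(2N_j)}$ for all $j\ge1$.
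\item[(iii)] For each $p>2$ there is an $X$ satisfying \eqref{eq:K} and $\sup_I\sum_J|\E[\xi_I\xi_J]|^p<\infty$, all of whose kernels have $\omega_j(K)\ge C^{-1}2^{-jH}\sqrt j$.
\end{enumerate}
\end{thm}

A common assumption is that separated increments are correlated no more strongly than those of fractional Brownian motion:
\begin{equation}\label{eq:F}
|\E[X(A)X(B)]|\le c\,|A|\,|B|\,\mathrm{dist}(A,B)^{2H-2}
\end{equation}
for disjoint closed intervals $A,B$. This is the integrated form of the bound $|\partial_s\partial_t\E[X_sX_t]|\le c|t-s|^{2H-2}$. Put
$$
\ell_H(h)=\begin{cases}1,&H<3/4,\\ \sqrt{\log\log(3/h)},&H=3/4,\\ \sqrt{\log(3/h)},&H>3/4.\end{cases}
$$

\begin{thm}\label{thm:34}
If $X$ satisfies \eqref{eq:K} and \eqref{eq:F}, then it has a kernel with
$$
|K(t,u)-K(s,u)|\le C|t-s|^H\ell_H(|t-s|)\quad\mbox{for all }u\mbox{ and }s\ne t.
$$
For every $H\ge3/4$ there is an $X$ satisfying \eqref{eq:K} and \eqref{eq:F}, all of whose kernels have
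$$
\limsup_{j\to\infty}\frac{\omega_j(K)}{2^{-jH}\ell_H(2^{-j})}>0.
$$
Hence \eqref{eq:K} and \eqref{eq:F} guarantee a critical kernel if and only if $H<3/4$.
\end{thm}

The Gaussian paths show no such transition: fractional Brownian motion has the factor $\sqrt{\log(1/h)}$ for every $H$. The value $3/4$ comes from the series $\sum_kk^{4H-4}$, as it does in the Breuer--Major theorem \cite{BM}.

The upper bounds rest on the following statement.

\begin{thm}\label{thm:gram}
Let $v_1,v_2,\dots$ lie in the unit ball of a separable real Hilbert space $\mathcal H$, and put $\nu_i=\sum_{l\le i}\ip{v_i}{v_l}^2$. There is a linear isometry $\iota:\mathcal H\to L^2([0,1])$ such that, with an absolute constant $C$,
$$
\|\iota v_i\|_\infty\le C\sqrt{\log(2+\nu_i)}\quad\mbox{for all }i.
$$
\end{thm}

Since $\nu_i\le i$, this contains the upper bound of \cite{KS}. It also shows that every positive semidefinite matrix of operator norm at most one is the Gram matrix of functions bounded by an absolute constant. That case is tied to Olevskii's problem on uniformly bounded orthonormal extensions, for which see \cite{Ka}.

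We prove Theorem \ref{thm:gram} from two lemmas. The first confines a Gaussian vector to an intersection of slabs while keeping its variance bounded below in every direction. Its ingredients are known: the Cram\'er--Rao inequality as a lower bound for log-concave covariances (see \cite{CP}), and the $\cos^2$ profile, which minimizes Fisher information (see \cite{Hu}). Both lemmas concern vectors $v_i$ and numbers $b_i\ge0$ such that
\begin{equation}\label{eq:bessel}
|v_i|\le1,\qquad\sum_ie^{-b_i^2/2}\ip{v_i}a^2\le\kappa|a|^2\quad\mbox{for all }a.
\end{equation}

\begin{lmm}\label{lmm:tilt}
Let finitely many vectors in a Euclidean space satisfy \eqref{eq:bessel}. There is a symmetric random vector $x$ with a density such that $|\ip{v_i}x|\le1+b_i$ for all $i$ and, for every unit vector $a$,
\begin{enumerate}
\item[(a)] $|\ip ax|$ is stochastically smaller than the modulus of a standard normal variable,
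\item[(b)] $\E[\ip ax^2]\ge(1+17\kappa)^{-1}$.
\end{enumerate}
\end{lmm}

\begin{proof}
We may assume $v_i\ne0$. Let $\psi_i(s)=\cos^2(\frac\pi2(|s|-b_i)_+)$ for $|s|\le b_i+1$, and $\psi_i(s)=0$ otherwise. This function is even and log-concave, and its derivative is Lipschitz. For $V_i=-\log\psi_i$ we have $V_i''=0$ on $|s|<b_i$ and $V_i''=\pi^2/(2\psi_i)$ on $b_i<|s|<b_i+1$. So $V_i''$ is nondecreasing in $|s|$. Let $x$ have the density
$$
\rho(x)=e^{-\Phi(x)}=\mathrm{const}\cdot e^{-|x|^2/2}\prod_i\psi_i(\ip{v_i}x).
$$

Marginals of log-concave functions are log-concave \cite{Pr}. Hence the density of $\ip ax$ is $e^{-s^2/2}$ times an even log-concave function, which is nonincreasing in $|s|$. This gives (a). In the same way, since $|v_i|\le1$, the density of $\ip{v_i}x$ is $\psi_i(s)e^{-s^2/2}$ times a nonincreasing function of $|s|$. By Chebyshev's inequality for oppositely ordered functions,
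$$
\E[V_i''(\ip{v_i}x)]\le\frac{\int V_i''\psi_ie^{-s^2/2}\,\ud s}{\int\psi_ie^{-s^2/2}\,\ud s}\le\frac{\pi^2e^{-b_i^2/2}}{e^{-1/2}}\le17e^{-b_i^2/2}.
$$
The function $\rho$ has a Lipschitz gradient on the whole space, and it decays rapidly together with its first two derivatives. Thus $\int\partial_a^2\rho=0$ and $\int\ip ax\,\partial_a\rho=-1$. These identities give
$$
\E[(\partial_a\Phi)^2]=\E[\partial_a^2\Phi]=1+\sum_i\E[V_i''(\ip{v_i}x)]\ip{v_i}a^2\le1+17\kappa
$$
and $\E[\ip ax\,\partial_a\Phi]=1$. Now (b) follows from the Cauchy--Schwarz inequality.
\end{proof}

Duality turns this lower bound on the covariance into an equality.

\begin{lmm}\label{lmm:dual}
Let countably many vectors in a separable Hilbert space $\mathcal H$ satisfy \eqref{eq:bessel}. There is a linear isometry $\iota:\mathcal H\to L^2([0,1])$ with $\|\iota v_i\|_\infty\le\beta_i:=(1+b_i)\sqrt{1+17\kappa}$.
\end{lmm}

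\begin{proof}
We claim that the Gram matrix of $v_1,\dots,v_n$ lies in the compact convex hull of the matrices $(\eta_i\eta_l)_{i,l\le n}$ with $|\eta_i|\le\beta_i$. If not, there is a symmetric matrix $(a_{il})$ such that the operator $A=\sum a_{il}\,v_i\otimes v_l$ satisfies
$$
\operatorname{tr}A=\sum a_{il}\ip{v_i}{v_l}>\sum a_{il}\eta_i\eta_l\quad\mbox{for all such }\eta.
$$
In particular $\operatorname{tr}A>0$. Let $E$ be spanned by the eigenvectors of $A$ with positive eigenvalues. The projections of the $v_i$ onto $E$ still satisfy \eqref{eq:bessel}. Take $x\in E$ from Lemma \ref{lmm:tilt} and put $\eta_i=\sqrt{1+17\kappa}\,\ip{v_i}x$. Then $|\eta_i|\le\beta_i$, and (b), applied to the eigenvectors, gives
$$
\E\Big[\sum a_{il}\eta_i\eta_l\Big]=(1+17\kappa)\E[\ip{Ax}x]\ge\operatorname{tr}(A|_E)\ge\operatorname{tr}A.
$$
This contradiction proves the claim.

Letting $n\to\infty$ and using weak compactness, we get a random element $(\eta_i)$ of $\prod_i[-\beta_i,\beta_i]$ with $\E[\eta_i\eta_l]=\ip{v_i}{v_l}$. Realize it on $[0,1]$ together with an independent sequence of independent standard normal variables. Let $\iota$ send $v_i$ to $\eta_i$, and an orthonormal basis of the orthogonal complement of the $v_i$ to the normal variables.
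\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gram}]
Put $S_i=\sum_{l\le i}v_l\otimes v_l$. For $m\ge0$ and $\lambda=4^m$ let
$$
u_{i,m}=\lambda(\lambda+S_i)^{-1}v_i,
$$
so that $|u_{i,m}|\le1$. We use a telescoping sum familiar from recursive least squares. By the Sherman--Morrison formula,
$$
(\lambda+S_{i-1})^{-1}-(\lambda+S_i)^{-1}=\lambda^{-2}\big(1+\ip{(\lambda+S_{i-1})^{-1}v_i}{v_i}\big)\,u_{i,m}\otimes u_{i,m}.
$$
Summing over $i$ gives the first inequality below. The second follows from $s^2/(\lambda+s)^2\le s/(4\lambda)$ and $\ip{S_iv_i}{v_i}=\nu_i$:
$$
\sum_i\ip{u_{i,m}}a^2\le4^m|a|^2,\qquad|v_i-u_{i,m}|\le2^{-m-1}\sqrt{\nu_i}.
$$
Let $m_i$ be the least $m\ge0$ with $4^m\ge\nu_i$. For $m\ge m_i$ put $u'_{i,m}=2^{m-m_i}(u_{i,m+1}-u_{i,m})$. Then $|u'_{i,m}|\le1$, $\sum_{i:\,m_i\le m}\ip{u'_{i,m}}a^2\le9\cdot16^m|a|^2$, and
$$
v_i=u_{i,m_i}+\sum_{m\ge m_i}2^{m_i-m}u'_{i,m}.
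$$
Attach to $u_{i,m}$ and $u'_{i,m}$ the number $b_m$ defined by $e^{-b_m^2/2}=32^{-m}$. The whole family satisfies \eqref{eq:bessel} with $\kappa=20$. Lemma \ref{lmm:dual} gives an isometry with
$$
\|\iota v_i\|_\infty\le C\sum_{m\ge m_i}2^{m_i-m}\sqrt{1+m}\le C\sqrt{1+m_i}.\qedhere
$$
\end{proof}

For the lower bounds we need finite systems in $\R^n$ such that
\begin{equation}\label{eq:L}
\max_i\ip{v_i}y^2\ge\mu|y|^2/n\quad\mbox{for all }y\in\R^n,
\end{equation}
with $\mu$ large. We shall twice use the following \emph{net argument}. Suppose that $\sum_i\ip{v_i}y^2\le B^2|y|^2$ for all $y$, where $B\ge1$. Any subset $\Sigma$ of the sphere $|y|^2=n$ contains a $(\sqrt n/B)$-net of at most $(3B)^n$ points. If $|y-y'|\le\sqrt n/B$, then at most $n$ indices have $|\ip{v_i}{y-y'}|>1$. So if each net point $y'$ has more than $n$ indices with $|\ip{v_i}{y'}|\ge\tau$, then $\max_i|\ip{v_i}y|\ge\tau-1$ on all of $\Sigma$.

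The first system is the classical Gaussian polytope; compare \cite{Gl,KS}.

\begin{lmm}\label{lmm:poly}
There is an $L_0\ge2$ with the following property. If $L_0n\le N\le n^2$ and $L=N/n$, then there are $v_1,\dots,v_N\in\R^n$ that satisfy \eqref{eq:L} with $\mu=\frac14\log L$, and
$$
|v_i|\le2,\qquad|\ip{v_i}{v_l}|\le6\sqrt{\frac{\log N}n}\quad(i\ne l),\qquad\sum_i\ip{v_i}y^2\le9L|y|^2.
$$
\end{lmm}

\begin{proof}
Let the $\sqrt n\,v_i$ be independent standard normal vectors. By the usual Gaussian tail bounds, the displayed inequalities fail with probability at most $Ne^{-n/2}+2N^{-5/2}+e^{-N/2}$. This is small, since $n\ge L_0$. For fixed $y$ with $|y|^2=n$, the number of indices with $|\ip{v_i}y|\ge\sqrt{\log L}$ is binomial, with mean at least $8nL^{1/3}$ if $L_0$ is large. By Chernoff's bound it exceeds $n$ except with probability $e^{-nL^{1/3}}$. For large $L_0$ we have $(9\sqrt L)^ne^{-nL^{1/3}}\le e^{-n}$, and the net argument finishes the proof.
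\end{proof}

The second system is for $H=3/4$. Here the inner products must decay at exactly the borderline rate. We spread each vector over many scales, and at each scale we use Lemma \ref{lmm:tilt} to suppress the large inner products.

\begin{lmm}\label{lmm:border}
For every large $j$ there are $n$ and $v_0,\dots,v_{2^j-1}\in\R^n$ that satisfy \eqref{eq:L} with $\mu=C^{-1}\log j$, and
$$
|\ip{v_i}{v_{i'}}|\le C(1+|i-i'|)^{-1/2},\qquad\ip{v_i}{v_{i'}}=0\ \mbox{ if }\ 1+|i-i'|>2^{3j/4}.
$$
\end{lmm}

\begin{proof}
\emph{Construction.} Let $L$ be the largest power of two with $L\le\sqrt j$, and let $n=2^j/L$. Write $i=aL+l$ with $0\le a<n$ and $0\le l<L$. Call $i$ \emph{free} if $l\ne0$. Start with $w_i=0$ for free $i$, and with the basis vector $w_i=e_a$ otherwise.

There is one stage for each integer $k\in[j/4,j/2]$, in increasing order. Let $q$ be the number of stages. At stage $k$, split the coordinates into consecutive blocks of size $2^k$, and assign $i$ to the block containing $a$. The current vector $w_i$ is supported in that block. Call a block \emph{regular} if the vectors assigned to it satisfy
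\begin{equation}\label{eq:reg}
|w_i|\le6,\qquad\sum_i\ip{w_i}y^2\le j^2|y|^2\quad\mbox{for all }y.
\end{equation}
For each free $i$ draw a vector $x_{ik}$ supported in its block, independently given the earlier stages. In a regular block use the law from Lemma \ref{lmm:tilt} for the vectors $w_{i'}/6$ of the block, with $b_{i'}=j^{1/4}$ and $\kappa=j^2e^{-\sqrt j/2}$. In other blocks use the standard normal law. Then add $(q2^k)^{-1/2}x_{ik}$ to $w_i$. The final vectors are the $v_i$.

\emph{Inner products.} By Lemma \ref{lmm:tilt}(a), conditionally on the earlier stages, $\E[e^{\ip y{x_{ik}}}]\le e^{|y|^2/2}$ for all $y$. Union bounds over a $\frac12$-net of the unit sphere, and over a pair of $\frac14$-nets, show that each of the estimates
$$
|x_{ik}|\le5\cdot2^{k/2},\qquad\sum_{i\text{ in a block}}\ip{x_{ik}}y^2\le64L2^k|y|^2\ \mbox{ for all }y
$$
fails with probability at most $\exp(-2^k)$. For $i\ne i'$, the estimate $|\ip{x_{ik}}{x_{i'k}}|\le2\sqrt j\,|x_{ik}|$ fails with probability at most $2e^{-2j}$. So all these estimates hold on an event $G$ whose probability tends to one.

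On $G$, \eqref{eq:reg} holds at all stages, and also for the full final system. Indeed, the matrix with rows $w_i$ always has norm at most $1+8\sqrt{qL}\le j$. By induction, stage $k$ increases $|w_i|^2$ by at most $25/q+12(1+j^{1/4})(q2^k)^{-1/2}$, and these numbers add up to at most $26$.

For $i\ne i'$, the inner product $\ip{w_i}{w_{i'}}$ starts at zero. Stage $k$ changes it only if $i$ and $i'$ share a block, which forces $L2^k\ge1+|i-i'|$. On $G$ the change is at most
$$
12(1+j^{1/4})(q2^k)^{-1/2}+10\sqrt j\,q^{-1}2^{-k/2}\le C(L2^k)^{-1/2}.
$$
Summing over $k$, and noting that $L2^{j/2}\le2^{3j/4}$, gives both claims on inner products.

\emph{Proof of \eqref{eq:L}.} Put $\alpha=\sqrt{\log L}$ and $M=nL^{1/3}$. The basis vectors belong to the system, so it is enough to treat
$$
\Sigma=\{y:\ |y|^2=n,\ \max_a|y_a|\le\alpha\}.
$$
Fix $y\in\Sigma$. For free $i$, let $y_{ik}$ be the restriction of $y$ to the block of $i$ at stage $k$. Then
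$$
\ip{v_i}y=\sum_ks_{ik}z_{ik},\qquad s_{ik}=(q2^k)^{-1/2}|y_{ik}|,\qquad z_{ik}=\ip{x_{ik}}{y_{ik}/|y_{ik}|},
$$
where any fixed unit vector of the block is used if $y_{ik}=0$. The numbers $s_i^2=\sum_ks_{ik}^2$ are at most $\alpha^2$ and have average $1$. Hence at least $n(L-1)/(2\alpha^2)$ of them are at least $\frac12$.

Let $g_{ik}$ be the increasing function of $z_{ik}$ that is standard normal given the earlier stages. The $g_{ik}$ are then independent. Therefore the sums $\Gamma_i=\sum_ks_{ik}g_{ik}$ are independent with laws $\mathcal N(0,s_i^2)$. For large $j$, the expected number of $i$ with $s_i^2\ge\frac12$ and $|\Gamma_i|\ge\alpha s_i$ is at least $8M$. By Chernoff's bound there are at least $4M$ such $i$, except with probability $e^{-M}$.

By Lemma \ref{lmm:tilt}(a), $z_{ik}$ lies between $0$ and $g_{ik}$, so $(g_{ik}-z_{ik})^2\le g_{ik}^2-z_{ik}^2$. By Lemma \ref{lmm:tilt}(b), the conditional probability that $|g_{ik}-z_{ik}|>1/j$ is thus at most $17\kappa j^2$. Conditioning stage by stage, the number $Z$ of such pairs $(i,k)$ satisfies
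$$
\E[e^Z]\le\exp\big(17(e-1)\kappa j^3Ln\big)\le e^n.
$$
So $\P[Z\ge2M]\le e^{-M}$. If $i$ occurs in no such pair, then $|\ip{v_i}y-\Gamma_i|\le s_i$. Consequently, except with probability $2e^{-M}$, at least $2M>n$ indices satisfy
$$
|\ip{v_i}y|\ge(\alpha-1)/\sqrt2\ge\alpha/2.
$$
Since $2(3j)^ne^{-M}\to0$, the net argument with $B=j$ applies on a part of $G$ of positive probability. This gives \eqref{eq:L}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) List $X([0,1])$ and then the $\xi_I$ by decreasing length of $I$. Divide them by $c$ and apply Theorem \ref{thm:gram} in the closed linear span of $X$. Then $\iota X([0,1])$ is bounded, and $\|\iota\xi_I\|_\infty\le C\sqrt{\log(2N_k)}$ for $I\in\D_k$. Choose versions for which these bounds hold everywhere. Let $\Lambda_I$ be the tent function of height one on $I$, and put
\begin{equation}\label{eq:kernel}
K(t,\cdot)=\iota X_0+t\,\iota X([0,1])+\sum_I|I|^H\Lambda_I(t)\,\iota\xi_I.
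\end{equation}
By the Schauder expansion of $X$ in $L^2$ we have $K(t,\cdot)=\iota X_t$, so $K$ is a kernel. If $|t-s|\le2^{-j}$, level $k$ contributes at most
$$
C2^{-kH}\min(1,2^{k-j})\sqrt{\log(2N_k)}
$$
to $|K(t,u)-K(s,u)|$. Since $N_k\le2^{(k-j)_+}N_j$, summation over $k$ proves (i).

For the examples, take uniformly bounded vectors $v_I\in\R^{n_j}$, $I\in\D_j$, and independent standard normal vectors $g_j\in\R^{n_j}$. Put
\begin{equation}\label{eq:ex}
X_t=\sum_{j\ge0}2^{-jH}\sum_{I\in\D_j}\ip{v_I}{g_j}\Lambda_I(t).
\end{equation}
The same summation gives \eqref{eq:K}, and $\xi_I=\ip{v_I}{g_j}$. Suppose that level $j$ satisfies \eqref{eq:L} with $\mu=\mu_j>0$. Then its vectors span $\R^{n_j}$, so the coordinates of $g_j$ lie in the linear span of $X$. Given any kernel $K$, let $y(u)\in\R^{n_j}$ be the image of $g_j$ under the isometry $X_t\mapsto K(t,\cdot)$. Then $\int|y|^2=n_j$, and $\ip{v_I}{y}$ is the image of $\xi_I$. Hence
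\begin{equation}\label{eq:low}
2^{2jH}\omega_{j+1}(K)^2\ge\int_0^1\max_{I\in\D_j}\ip{v_I}{y(u)}^2\,\ud u\ge\mu_j.
\end{equation}

(ii) If $N_j<4L_0^2$, take an orthonormal basis of $\R^{2^j}$, for which $\mu_j=1$. Otherwise use Lemma \ref{lmm:poly} with $N=2^j$ and $n_j=\lceil2^j/\sqrt{N_j}\,\rceil$. This is allowed, since $N_j\le2^j$ and $\frac12\sqrt{N_j}\le L\le\sqrt{N_j}$. The sum in \eqref{eq:sq} is at most $36\sqrt{N_j}$, and $\mu_j\ge C^{-1}\log(2N_{j+1})$. Now apply \eqref{eq:low}.

(iii) Use the example of (ii) with $N_j=2^{\gamma j}$, $0<\gamma\le1$. Distinct $I,J\in\D_j$ then satisfy
\begin{equation}\label{eq:inc}
|\ip{v_I}{v_J}|\le6\sqrt j\,2^{-j(1/2-\gamma/4)}.
\end{equation}
It remains to choose $\gamma$ with $p(1/2-\gamma/4)>1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:34}]
Put $r(I,J)=|\E[X(I)X(J)]|\,(|I||J|)^{-H}$, and let $|J|=2^m|I|$ with $m\ge0$. If $\mathrm{dist}(I,J)=D|J|$ with $D\ge1$, then \eqref{eq:F} gives
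$$
r(I,J)\le c\,2^{-m(1-H)}D^{2H-2}.
$$
For each $m$ a bounded number of intervals $J$ remain. Cut such a $J$ according to the distance from $I$, at the values $2^k|I|$, $0\le k\le m+1$. Use \eqref{eq:K} and the Cauchy--Schwarz inequality for the nearest piece, and \eqref{eq:F} for the others. With $\theta=\frac12\min(H,1-H)$ this gives
$$
r(I,J)\le C2^{-mH}\sum_{k=0}^{m+1}2^{k(2H-1)}\le C2^{-m\theta}.
$$
Hence, for $I\in\D_j$,
$$
\sum_{|J|\ge|I|}r(I,J)^2\le C\sum_{D=1}^{2^j}D^{4H-4}.
$$
Each $\xi_I$ is a combination of the increments over the two halves of $I$. So \eqref{eq:sq} holds with $N_j=1$ if $H<3/4$, with $N_j=j+1$ if $H=3/4$, and with $N_j=2^j$ if $H>3/4$. The upper bound follows from Theorem \ref{thm:main}(i).

For the lower bounds consider \eqref{eq:ex}. We have $\E[X(A)X(B)]=\sum_j\int_A\int_B\varrho_j$, where
$$
|\varrho_j(s,t)|=4\cdot2^{j(2-2H)}|\ip{v_I}{v_J}|\quad\mbox{for a.e. }(s,t)\in I\times J,\quad I,J\in\D_j.
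$$
Thus \eqref{eq:F} holds if $\sum_j|\varrho_j(s,t)|\le Ch^{2H-2}$, where $h=|t-s|$. The levels with $2^{-j}\ge h$ always contribute at most this much. It remains to bound the finer levels, at which $I\ne J$.

If $H>3/4$, take the example of Theorem \ref{thm:main}(ii) with $N_j=2^{\gamma j}$ and $1/2-\gamma/4>2-2H$. By \eqref{eq:inc}, the finer levels contribute at most a constant. The lower bound then holds for all $j\ge 1$.

If $H=3/4$, use Lemma \ref{lmm:border} at the levels $j$ that are large powers of $4$, numbering $\D_j$ from left to right. Put $v_I=0$ at all other levels. Then $|\varrho_j|\le Ch^{-1/2}$, and $\varrho_j=0$ unless $h\le2^{-j/4}$. At most one power $j$ of $4$ satisfies $2^{-j}<h\le2^{-j/4}$, so \eqref{eq:F} holds. Along these levels \eqref{eq:low} gives $\omega_{j+1}(K)\ge C^{-1}2^{-jH}\sqrt{\log j}$.
\end{proof}

\section{Applications and Examples}

We now go through the classes treated in \cite{ASVY}. Stationarity, self-similarity or a localized kernel removes the restriction $H<3/4$.

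\subsection*{Stationary-Increment and Self-Similar Processes}

Here an elementary construction is enough. It is the stratified spectral sampling used in simulation; see \cite{KuS}.

\begin{pro}
Let $X$ be the restriction of an $L^2$-continuous process on $\R$ with stationary increments, or let $X$ be self-similar with index $\beta>0$. Then $X$ has a critical kernel if and only if \eqref{eq:K} holds.
\end{pro}

\begin{proof}
Assume \eqref{eq:K}. In the first case
$$
d_X^2(t+h,t)=a^2h^2+\int_{(0,\infty)}(1-\cos\lambda h)\,\Delta(\ud\lambda).
$$
For $j\ge1$ put $m_j=\Delta([2^j,2^{j+1}))$. Taking $h=2^{-j}$ shows that $m_j\le C2^{-2jH}$. Let $\lambda_j$ have the law $\Delta/m_j$ on $[2^j,2^{j+1})$, and let $\lambda_0$ have the law $\lambda^2\Delta(\ud\lambda)/m_0$ on $(0,2)$, with $m_0$ the normalizing constant. Terms with $m_j=0$ are omitted. Take uniform phases $\vartheta_j$ and a random sign, all variables being independent, and put
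$$
Y_t=\pm at+\frac{\sqrt{m_0}}{\lambda_0}\big(\cos(\lambda_0t+\vartheta_0)-\cos\vartheta_0\big)+\sum_{j\ge1}\sqrt{m_j}\cos(\lambda_jt+\vartheta_j).
$$
This Weierstrass-type series is $H$-H\"older with a deterministic constant, and $d_Y=d_X$. Extend the isometry $X(A)\mapsto Y(A)$ to $X_0$ as in Lemma \ref{lmm:dual}. This yields a critical kernel.

In the second case we may assume $X\ne0$, so that $\beta\ge H$. The process $U_x=e^{-\beta x}X_{e^x}$, $x\le0$, is stationary and also satisfies \eqref{eq:K}. Its spectral measure is finite, so the frequencies in $[0,2)$ can be sampled like the others. We obtain a process $V$ with the covariance of $U$ that is bounded and $H$-H\"older, with deterministic constants. Then $t^\beta V_{\log t}$ has the covariance of $X$. Treating $s\le t/2$ and $t/2<s<t$ separately shows that it is $H$-H\"older with a deterministic constant.
\end{proof}

\subsection*{Fredholm Processes}

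The next condition says that the increment over $I$ depends mainly on the noise near $I$, and not on a small part of that noise. It requires no smoothness in $u$.

\begin{pro}\label{pro:loc}
Let $K_0$ be a kernel of $X$, and put $k_I=K_0(t,\cdot)-K_0(s,\cdot)$ for $I=[s,t]$. Suppose that for some $\theta\in(0,1]$, all dyadic $I$, all intervals $A$ with $|A|\le|I|$, and all $R\ge1$,
$$
\int_Ak_I^2\,\ud u\le c|I|^{2H}\Big(\frac{|A|}{|I|}\Big)^\theta,\qquad\int_{\mathrm{dist}(u,I)>R|I|}k_I^2\,\ud u\le c|I|^{2H}R^{-\theta}.
$$
Then $X$ has a critical kernel.
\end{pro}

\begin{proof}
The hypotheses give $\|k_I\|_2\le C|I|^H$, so the first one extends to all intervals $A$. Cutting at the distances $2^m|I|$ from $I$, write
$$
|I|^{-H}k_I=\sum_{m\ge0}2^{-m\theta/2}w_{I,m},
$$
where $\|w_{I,m}\|_2\le C$ and $w_{I,m}$ is supported within distance $2^m|I|$ of $I$. For $I\in\D_j$ and $J\in\D_{j'}$, the first hypothesis, applied to $k_J$, gives
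$$
\ip{w_{I,m}}{w_{J,m'}}^2\le C2^{\theta(m+m'+j'-j)}.
$$
The inner product is nonzero for at most $C(2^{m'}+2^{m+j'-j})$ intervals $J\in\D_{j'}$.

List the pairs $(I,m)$ by increasing $j+4m/\theta$. The predecessors of $(I,m)$ have $j'-j\le4(m-m')/\theta$. Summing first over $j'$, the sum of their squared inner products with $w_{I,m}$ is at most
$$
C\sum_{m'\ge0}2^{\theta(m+m')+4(m-m')}\big(2^{m'}+2^{m+4m/\theta}\big)\le C2^{Cm}.
$$
Theorem \ref{thm:gram} gives an isometry with $\|\iota w_{I,m}\|_\infty\le C\sqrt{m+1}$. Hence $\|\iota k_I\|_\infty\le C|I|^H$. Identifying $X_t$ with $K_0(t,\cdot)$, formula \eqref{eq:kernel} defines a critical kernel.
\end{proof}

\subsection*{Volterra Processes}

The following conditions go back to \cite{AMN}. In \cite[Proposition 2]{ASVY} they give H\"older paths of all orders below $H$.

\begin{cor}
Let $X$ have a kernel $K_0$ that vanishes for $u>t$, is differentiable in $t$ for $t>u$, and satisfies
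$$
\int_s^tK_0(t,u)^2\,\ud u\le c(t-s)^{2H},\qquad|\partial_tK_0(t,u)|\le c(t-u)^{H-3/2}.
$$
Then $X$ has a critical kernel, for every $0<H<1$.
\end{cor}

\begin{proof}
Let $I=[s,t]$ and $0<\delta<\min(H,\frac12)$. For $u<s$, integration of the derivative bound gives
$$
|k_I(u)|\le C\min\big(|I|(s-u)^{H-3/2},\ |I|^{H-\delta}(s-u)^{\delta-1/2}\big).
$$
With $\theta=\min(2\delta,2-2H)$, this yields the second hypothesis of Proposition \ref{pro:loc}, and the first one for $A\subset[0,s]$. For $A=[a,b]\subset I$, write $k_I=K_0(b,\cdot)+k_{[b,t]}$ on $A$. The square of the first term has integral at most $c|A|^{2H}$ over $A$, and the second term is covered by the last display. Finally, $k_I=0$ to the right of $I$.
\end{proof}

The critical kernel cannot in general be of Volterra type. Such a kernel would give $\E[X_t^2]\le t^{2H}\int_0^tf_0^2\,\ud u=o(t^{2H})$, which already fails for Brownian motion.

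\end{document}
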